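# Randomized Almost-Linear Time Projection onto Arborescence Polytopes and the Complexity of Robust Tree Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-based and adversarial methods for predicting directed trees solve a nonlinear problem over the arborescence polytope at every training step. We show that any separable convex Lipschitz function with efficiently computable terms can be minimized over the arborescence polytope of a graph with $m$ arcs in $m^{1+o(1)}$ time. The algorithm is Monte Carlo, and the bound omits factors polylogarithmic in the Lipschitz constant, the inverse error and the inverse failure probability. This gives high-accuracy Euclidean and Kullback-Leibler projections in almost the time needed to read the scores. The proof builds on the tree sampling procedure of Fleischmann et al. It reduces strongly convex programs and strongly monotone variational inequalities to logarithmically many problems over small flow polytopes.

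We apply this to moment distributionally robust prediction with arc-factored scores. Its inner game with smoothing $\mu\in(0,1]$ can be solved in $\mu^{-1}m^{1+o(1)}$ time, up to similar factors. Computing the exact value of the unsmoothed game is as hard as general linear feasibility. Relaxing the adversary gives a convex, consistent and robust loss with an almost-linear time oracle.

## 1 Introduction

In tree structured prediction, a model scores the arcs of a graph and outputs a directed spanning tree, or arborescence. Dependency parsing is the main example. Finding the best tree for given scores takes near-linear time [Gabow et al., 1986]. Learning the scores in a way that is consistent with the evaluation loss calls for more than this linear oracle. Projection losses need Euclidean or Kullback-Leibler (KL) projections onto the convex hull of the trees [Niculae et al., 2018, Blondel, 2019]. Adversarial losses need the solution of a game between two distributions over trees [Fathony et al., 2018, Nowak-Vila et al., 2020].

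Li et al. [2022] derive such a game from distributionally robust optimization (DRO) and identify projection onto the arborescence polytope as the missing primitive. They give three procedures. Constraint generation has no useful iteration bound. Frank-Wolfe projection has a sublinear rate. The alternating direction method of multipliers (ADMM) converges linearly, but on a graph with $n$ nodes and $m$ arcs each iteration updates $n$ copies of the graph. This leaves open whether the oracles of consistent learning are inherently more expensive than decoding.

We show that, up to subpolynomial factors, projection is not. The algorithm stores one tree. It minimizes the objective over a flow relaxation attached to that tree, and then resamples the tree in the direction of the minimizer. The relaxation and the resampling step come from recent work on directed cuts and packings [Fleischmann et al., 2026a,b]. We prove that the relaxed minimizers converge geometrically to the true one, at a rate independent of the graph and of the conditioning of the objective. The unsmoothed game behaves differently: it can encode general linear programs.

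**Contributions.** (1) We reduce strongly convex minimization and strongly monotone games over arborescences to logarithmically many problems over flow polytopes of near-linear size. (2) We give a Monte Carlo algorithm for separable convex Lipschitz minimization, and for Euclidean and KL projection, in almost-linear time. (3) We solve the smoothed game of Li et al. [2022] with roughly $1/\mu$ projections, and reduce linear feasibility to the unsmoothed game. (4) We give a more conservative robust loss with a linear excess risk bound and an almost-linear time oracle.

**Paper structure.** Section 2 gives the setting and earlier work. Section 3 presents the general method, and Section 4 the projection algorithm. Section 5 treats the adversarial game. Section 6 covers other classes of trees and capacitated packings. Section 7 concludes.

## 2 Background and Related Works

### 2.1 Tree Structured Prediction

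Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed multigraph with $n\ge2$ nodes, $m$ arcs and root $r$. We assume that it has no loops, no arcs into $r$, and at least one $r$-arborescence. We identify a tree with its incidence vector. Write $\delta^-(S)$ and $\delta^+(S)$ for the arcs entering and leaving $S$, and $x(F)=\sum_{a\in F}x_a$. The convex hull of the $r$-arborescences is [Edmonds, 1967]

$$\mathcal A=\{x\ge0:\ x(\delta^-(v))=1\ \ \forall v\ne r,\quad x(\delta^-(S))\ge1\ \ \forall\,\emptyset\ne S\subseteq\mathcal V\setminus\{r\}\}.$$

A randomized prediction with marginals $p$, tested against an independent label with marginals $q$, makes

$$\ell(p,q)=n-1-\langle p,q\rangle$$

attachment errors in expectation. This is half the Hamming loss.

### 2.2 Distributionally Robust Optimization

An input $X$ determines a graph and a feature matrix $\Phi(X)$ with one row per arc. The features of a label $Y$ are $\Phi(X)^\top Y$. The ambiguity set $\mathcal B_\alpha$ contains the distributions that have the empirical input marginal and whose mean feature vector is within $\alpha$ of the empirical one, in a given norm.

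Li et al. [2022] show that minimizing the worst-case risk over $\mathcal B_\alpha$ amounts to minimizing $\alpha\|\theta\|_*$ plus the empirical mean of

$$\ell_{\rm adv}(\psi,y)=n-1+V(\psi)-\langle\psi,y\rangle,\qquad V(\psi)=\min_{p\in\mathcal A}\max_{q\in\mathcal A}\langle\psi-p,q\rangle,\tag{1}$$

where $\psi=\Phi(X)\theta$. They solve this game by the double oracle method [McMahan et al., 2003], or replace it by

$$\min_{p\in\mathcal A}\max_{q\in\mathcal A}\ \langle\psi-p,q\rangle+\tfrac\mu2\|p\|_2^2-\tfrac\mu2\|q\|_2^2.\tag{2}$$

### 2.3 Projection Oracles

Cutting plane methods project to high accuracy with roughly $m^3$ overhead [Lee et al., 2015]. Linearly convergent Frank-Wolfe variants have rates that depend on the geometry of the polytope [Lacoste-Julien and Jaggi, 2015]. The ADMM of Li et al. [2022] uses the formulation of Martin [1991], which has size $O(nm)$. For complete graphs no linear formulation is much smaller [Pelleriti and Pokutta, 2026]. We know of no published $o(nm)$ bound for high-accuracy projection onto $\mathcal A$. In undirected graphs, the related cut hierarchy can be computed in almost-linear time [Chandrasekaran and Sagar, 2026].

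### 2.4 Flows and Tree Sampling

Consider a network with $m'$ arcs whose supplies, capacities and costs are integers of magnitude at most $U$. An integral minimum-cost flow can be found deterministically in $(m')^{1+o(1)}\log^2U$ time [Chen et al., 2022, van den Brand et al., 2023]. We write $\mathcal T(\Gamma)$ for a running time of $m^{1+o(1)}\log^{O(1)}\Gamma$.

Fleischmann et al. [2026a] attach a network $H_T$ to each arborescence $T$. It has a source of supply one for each node $v\ne r$, and a sink of demand one for each arc of $T$. For each $a=(u,v)\in\mathcal E$, a *principal arc* leaves the source of $v$. Flow on it can continue, without capacity limits, to exactly the sinks of the arcs on the undirected $u$–$v$ path in $T$. Let $\mathcal K(T)\subseteq[0,1]^m$ be the set of vectors that feasible flows induce on the principal arcs.

**Lemma 1** (Fleischmann et al. [2026a], with a minor change of implementation). *The network $H_T$ can be built in $O(m\log n)$ time as an acyclic network with $O(m\log n)$ arcs. Moreover:*

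*(a) $\mathcal A\subseteq\mathcal K(T)$.*

*(b) If $x\in\mathcal K(T)$, then $(T+x)/2\in\mathcal A$.*

*(c) Given a flow for $x$ whose values are multiples of $2^{-b}$, an arborescence with mean $(T+x)/2$ can be sampled in $O((b+1)m\log n)$ operations.*

They use this to find directed minimum cuts. The closest work to ours is Fleischmann et al. [2026b], who introduce the idea of minimizing a cost over $H_T$ in each round. They obtain minimum-cost packings of arborescences for unit capacities and linear costs. Their analysis identifies the support of a unique integral optimum. A projection is fractional and is not determined by its support, so we need a different convergence argument and a way to make the output feasible.

## 3 Method

We describe the iteration, bound its error, and then restore feasibility. All proofs are in Appendix A.

### 3.1 Formulation

Start from any arborescence $T_0$. In round $t=0,1,\dots$:

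1. Solve the problem approximately over $\mathcal K(T_t)$ instead of $\mathcal A$, obtaining $x_t$.
2. Sample an arborescence $T_{t+1}$ with conditional mean $(T_t+x_t)/2$.

The point $x_t$ can lie outside $\mathcal A$, and the trees $T_t$ need not converge. The quantity that decreases is the suboptimality of $T_t$ for the objective linearized at the unknown solution. The algorithm never evaluates it.

### 3.2 Convergence

**Theorem 2.** *Let $\mu>0$ and $\eta\ge0$. Suppose that $x_t\in\mathcal K(T_t)$ in every round, and that one of the following holds.*

*(i) $F:\mathbb R^m\to\mathbb R$ is $\mu$-strongly convex with minimizer $x^*$ over $\mathcal A$, and always $F(x_t)\le F(x^*)+\eta$. Let $g\in\partial F(x^*)$ certify the optimality of $x^*$.*

*(ii) $G:\mathbb R^m\to\mathbb R^m$ satisfies $\langle G(x)-G(y),x-y\rangle\ge\mu\|x-y\|_2^2$. The point $x^*\in\mathcal A$ satisfies $\langle G(x^*),y-x^*\rangle\ge0$ for all $y\in\mathcal A$. Always $\langle G(x_t),x_t-y\rangle\le\eta$ for all $y\in\mathcal K(T_t)$. Let $g=G(x^*)$.*

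*Then*

$$\mathbb E\|x_t-x^*\|_2^2\le\frac2\mu\Big(2^{-t}\langle g,T_0-x^*\rangle+2\eta\Big).$$

Neither smoothness nor separability is assumed. The number of rounds depends on $\mu$ only through $\log(1/\mu)$, so a very small regularizer can supply the strong convexity.

### 3.3 Feasibility

The point $x_t$ can violate only those cuts that $T_t$ enters at least twice. The tree therefore has slack exactly where it is needed.

**Proposition 3.** *Let $x\in\mathcal K(T)$ be within $\ell_1$ distance $\lambda\le1$ of $\mathcal A$. Then $(1-\lambda)x+\lambda T\in\mathcal A$.*

## 4 Projection onto Arborescence Polytopes

### 4.1 Separable Convex Objectives

For a separable objective, Step 1 is a flow problem with convex arc costs. This gives our main result.

**Theorem 4.** *Let $f(x)=\sum_af_a(x_a)$, where each $f_a$ is convex and $L$-Lipschitz on $[0,1]$, with $L\ge1$. Let $\epsilon,\rho\in(0,1/2]$ and $\Gamma=mL/(\epsilon\rho)$. Assume that each $f_a$ can be evaluated to error $\Gamma^{-O(1)}$ in $\log^{O(1)}\Gamma$ time. A randomized algorithm running in time $\mathcal T(\Gamma)$ returns:*

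*(a) a vector $\hat x$ such that, with probability at least $1-\rho$,*

$$\hat x\in\mathcal A\qquad\text{and}\qquad f(\hat x)\le\min_{\mathcal A}f+\epsilon;$$

*(b) a random arborescence $\hat T$ with $f(\mathbb E\hat T)\le\min_{\mathcal A}f+\epsilon$.*

*It makes $O(\log^2\Gamma)$ calls to linear minimum-cost flow, on networks with $O(m\log\Gamma)$ arcs and integer data of magnitude $\Gamma^{O(1)}$. The remaining work takes $m\log^{O(1)}\Gamma$ time.*

Part (b) provides probabilistic prediction without decomposing $\hat x$ into trees.

### 4.2 Euclidean and KL Projections

For scores $w\in\mathbb R^m$, let $\mathrm{KL}(x\,\|\,e^w)=\sum_a(x_a\ln x_a-w_ax_a-x_a+e^{w_a})$.

**Corollary 5.** *Let $\epsilon,\rho\in(0,1/2]$. In time $\mathcal T\big(m(1+\|w\|_\infty)/(\epsilon\rho)\big)$ and with probability at least $1-\rho$, one can compute either of the following:*

*(a) $\hat x\in\mathcal A$ with $\|\hat x-\mathrm{Proj}_{\mathcal A}(w)\|_2\le\epsilon$;*

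*(b) $\hat x\in\mathcal A$ with $\mathrm{KL}(\hat x\,\|\,e^w)\le\min_{x\in\mathcal A}\mathrm{KL}(x\,\|\,e^w)+\epsilon$.*

For the complete graph of a sentence, polynomially bounded scores and inverse polynomial error, the time is $n^{2+o(1)}$. The exponent is optimal because the input has $\Theta(n^2)$ entries.

## 5 The Adversarial Game

### 5.1 Smoothed Game

The saddle point of (2) solves the variational inequality on $\mathcal A\times\mathcal A$ for

$$G(p,q)=(\mu p-q,\ \mu q+p-\psi).$$

This operator is $\mu$-strongly monotone. The product $\mathcal A\times\mathcal A$ is the arborescence polytope of two copies of $\mathcal G$ joined at the root. Theorem 2(ii) thus gives an alternative to double oracle that stores one tree per player and needs logarithmically many rounds. Each round is still a game over flow polytopes, so we obtain a time bound through projections instead.

**Corollary 6.** *Let $\mu\in(0,1]$ and $\epsilon,\rho\in(0,1/2]$. With probability at least $1-\rho$, a point of $\mathcal A\times\mathcal A$ within Euclidean distance $\epsilon$ of the saddle point of (2) can be computed in time*

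$$\mu^{-1}\,\mathcal T\big(m(1+\|\psi\|_\infty)/(\mu\epsilon\rho)\big).$$

### 5.2 Unsmoothed Game

One might hope to replace $1/\mu$ by a power of $\log(1/\mu)$. The next result shows what this would entail.

**Theorem 7.** *Let $A\in\{0,1\}^{N\times M}$ have exactly $d\ge3$ ones in each column, with $M\ge2$. Let $b\ge0$ satisfy $\sum_ib_i=d$, and put $\sigma=1/((d+1)M)$. In $O(N+dM)$ operations one can construct a graph with $N+M+2$ nodes and $O(N+dM)$ arcs, and scores $\psi$ in $[-1,1]$, such that:*

*(a) $V(\psi)\ge-\sigma$, with equality if and only if $A\xi=b$ has a solution $\xi\ge0$.*

*(b) Any $p\in\mathcal A$ with $\max_{q\in\mathcal A}\langle\psi-p,q\rangle\le-\sigma+\eta$ yields, in $O(dM)$ operations, a vector $\xi\ge0$ with $\|A\xi-b\|_1\le4(d+1)^3M\eta$.*

*Both statements remain true if the graph is completed by arcs of score $-1$. They also remain true if both players are restricted to trees with one root arc.*

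Průša and Werner [2019] reduce general rational linear feasibility, in nearly linear time, to feasibility of the linear relaxation of three-dimensional matching. After rescaling $b$, that relaxation is an instance with $d=3$. Hence exact evaluation of $\ell_{\rm adv}$ is as hard as general linear feasibility.

There is also a consequence for approximation. A predictor within distance $\epsilon$ of the smoothed optimum is $(\mu n+\epsilon\sqrt n)$-optimal in (1). If Corollary 6 held without the leading $\mu^{-1}$, part (b) would solve every feasible system of the above form to high accuracy in almost-linear time.

### 5.3 An Arc-wise Adversary

The difficulty disappears if the adversary may use arbitrary sets of arcs as labels, while the predictor still outputs trees. Replacing $q\in\mathcal A$ by $q\in[0,1]^m$ in (1) gives

$$\ell_{\rm box}(\psi,y)=n-1+V_{\rm box}(\psi)-\langle\psi,y\rangle,\qquad V_{\rm box}(\psi)=\min_{p\in\mathcal A}\sum_a(\psi_a-p_a)_+.$$

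Call $p\in\mathcal A$ an *$\epsilon$-prediction* for $\psi$ if it attains this minimum up to $\epsilon$. Enlarging the label polytope while keeping consistency is an idea of Blondel [2019]. Linear excess risk bounds for polyhedral losses are studied by Nowak-Vila et al. [2020] and Frongillo and Waggoner [2021]. The benefit here is that the inner problem becomes separable.

**Theorem 8.** *The loss $\ell_{\rm box}$ is convex in $\psi$ and is at least $\ell_{\rm adv}$. It has the following properties.*

*(a) (Consistency.) For a random tree $Y$ with mean $q$ and any $\epsilon$-prediction $p$ for $\psi$,*

$$\ell(p,q)-\min_{p'\in\mathcal A}\ell(p',q)\le\mathbb E\,\ell_{\rm box}(\psi,Y)-\min_{\psi'}\mathbb E\,\ell_{\rm box}(\psi',Y)+\epsilon.$$

*(b) (Robustness.) If $p(X)$ is an $\epsilon$-prediction for $\Phi(X)\theta$ at each training input, then*

$$\max_{\mathbb Q\in\mathcal B_\alpha}\mathbb E_{\mathbb Q}\,\ell(p(X),Y)\le\mathbb E_{\rm emp}\,\ell_{\rm box}(\Phi(X)\theta,Y)+\alpha\|\theta\|_*+\epsilon.$$

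*(c) (Computation.) Let $\epsilon,\rho\in(0,1/2]$. In time $\mathcal T\big(m(1+\|\psi\|_\infty)/(\epsilon\rho)\big)$ one can sample a tree whose mean is an $\epsilon$-prediction. In the same time, with probability at least $1-\rho$, one can compute the loss to error $\epsilon$ and an $\epsilon$-subgradient.*

## 6 Extensions

### 6.1 Dependency Trees and Undirected Spanning Trees

Dependency trees have exactly one arc leaving the root. Their convex hull is the face $\mathcal A_{\rm dep}=\{x\in\mathcal A:x(\delta^+(r))=1\}$.

**Proposition 9.** *Theorems 4 and 8 and Corollaries 5 and 6 hold for $\mathcal A_{\rm dep}$ whenever it is nonempty. Theorem 4 and Corollary 5 also hold for the spanning tree polytope of a connected undirected multigraph.*

### 6.2 Capacitated Packings

Minimum-cost packing of $k$ arborescences is a classical problem [Gabow, 1995]. The almost-linear bound of Fleischmann et al. [2026b] is for unit capacities. Theorem 4 allows $k$ and the capacities to be given in binary, although it does not list the trees.

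**Corollary 10.** *Let the arcs have integer costs $|c_a|\le C$, with $C\ge1$, and integer capacities $u_a\le k$. Suppose some multiset of $k$ arborescences respects the capacities. For $\rho\in(0,1/2]$, the arc multiplicities of a cheapest such multiset can be found exactly, with probability at least $1-\rho$, in time $\mathcal T(mkC/\rho)$.*

## 7 Discussion and Conclusion

High-accuracy projection onto the arborescence polytope has the same time exponent as decoding. So does a convex, consistent and distributionally robust loss for arc-factored tree prediction. The original adversarial loss, by contrast, can express general linear programs.

The results have limitations. The algorithms are Monte Carlo. The time bounds use a flow algorithm that is not known to be practical, and we report no experiments. Any minimum-cost flow solver can be substituted in the reduction. The arc-wise adversary is stronger than the original one, so it may give a more conservative predictor when the score class is restricted. Theorem 7 is a reduction, not an unconditional lower bound. Derandomization, the best dependence on $\mu$, and higher-order scores are not settled here.

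## A Technical Proofs

### Proof of Lemma 1

We include the argument of Fleischmann et al. [2026a] for completeness.

For each node $v$ of depth at least $2^j$, create a network node for the segment of $2^j$ tree arcs directly above $v$. Segments of length one are the sinks, and every longer segment points to its two halves. Each tree path is a union of at most four segments, possibly overlapping, which can be found in $O(\log n)$ time. Give each principal arc a new head node and join it to the segments of its path. This is the required network.

(a) Let $R$ be an arborescence and $F\subseteq T$. An arc of $R$ has a path meeting $F$ exactly when it joins different components of $T\setminus F$. There are $|F|+1$ components, so there are at least $|F|$ such arcs. By Hall's theorem, the arcs of $R$ can be matched bijectively to sinks that they reach. Thus $R\in\mathcal K(T)$, and (a) follows by convexity.

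(b) The degree equations hold, as does every cut inequality with $T(\delta^-(S))\ge2$. Suppose $T(\delta^-(S))=1$. Then $T$ has $|S|-1$ arcs inside $S$, and they connect $S$. Arcs with both ends in $S$ can reach only these $|S|-1$ sinks. The total mass with head in $S$ is $|S|$, so $x(\delta^-(S))\ge1$.

(c) Suppose $b\ge1$ and measure flow in units of $2^{-b}$. The arcs with odd flow form an undirected graph with even degrees. Decompose it into cycles and push one unit around each, in a uniformly random direction. This preserves feasibility and the mean, and makes all values multiples of $2^{-(b-1)}$.

After $b$ steps we have an integral $Z\in\mathcal K(T)$ with mean $x$. By (b), the multigraph $T+Z$ has $2(n-1)$ arcs, and at least two of them enter each nonempty set avoiding $r$. It is therefore the disjoint union of two arborescences [Edmonds, 1973], which can be found in $O(n\log n)$ time [Tarjan, 1976]. Return one of them uniformly at random. □

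### Proof of Theorem 2

Put $\Psi(y)=\langle g,y-x^*\rangle$. This affine function is nonnegative on $\mathcal A$. In both cases,

$$\Psi(x_t)+\tfrac\mu2\|x_t-x^*\|_2^2\le\eta.\tag{3}$$

In case (i), strong convexity bounds the left side by $F(x_t)-F(x^*)$. In case (ii), strong monotonicity bounds it by $\langle G(x_t),x_t-x^*\rangle$, and $x^*\in\mathcal K(T_t)$ by Lemma 1(a).

By (3), $\Psi(x_t)\le\eta$. Since $\Psi$ is affine, the sampling rule gives $\mathbb E\Psi(T_{t+1})\le\frac12(\mathbb E\Psi(T_t)+\eta)$. Hence

$$\mathbb E\Psi(T_t)\le2^{-t}\Psi(T_0)+\eta.$$

By Lemma 1(b), $\Psi((T_t+x_t)/2)\ge0$, that is, $\Psi(x_t)\ge-\Psi(T_t)$. Substituting into (3) gives

$$\tfrac\mu2\|x_t-x^*\|_2^2\le\Psi(T_t)+\eta.$$

Taking expectations proves the theorem. □

### Proof of Proposition 3

Nonnegativity and the degree equations are preserved by averaging. If $T(\delta^-(S))=1$, then $x(\delta^-(S))\ge1$ by Lemma 1(b). Otherwise $T(\delta^-(S))\ge2$, and $x(\delta^-(S))\ge1-\lambda$ by the distance assumption. The mixture then has cut value at least $(1-\lambda)^2+2\lambda\ge1$. □

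### Proof of Theorem 4

We first reduce convex flows to linear flows. Such reductions are standard; see Hochbaum and Shanthikumar [1990], and Chen et al. [2022] for direct algorithms. We give a version that needs only function values.

**Lemma 11.** *Consider an acyclic network with $O(m\log n)$ arcs, integer supplies and demands with total supply at most $n$, and a given integral feasible flow. Suppose at most $2m$ arcs have capacity one and convex $2L$-Lipschitz costs $F_a$, and all other arcs are free and uncapacitated. Let $\eta\in(0,1/2]$ and $\Delta=mL/\eta$.*

*A feasible flow of cost within $\eta$ of optimal, whose values are multiples of $1/K$ for a power of two $K=O(\Delta)$, can be found with $O(\log\Delta)$ linear minimum-cost flow calls. Each call has $O(m\log\Delta)$ arcs and integer data of magnitude $\Delta^{O(1)}$. It is built from $O(m\log\Delta)$ evaluations to error $\Delta^{-O(1)}$.*

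*Proof.* Write $F$ for the total cost. Let $K$ be the least power of two with $K\ge12mL/\eta$, and call a flow a *grid flow* if its values are multiples of $1/K$. By flow integrality, every feasible flow is within $1/K$ of a feasible grid flow in each coordinate. So an optimal grid flow $z$ has cost within $\eta/3$ of optimal.

Let $x$ be the current grid flow. For each arc with a cost, let $\hat F_a$ be the piecewise linear interpolant of $F_a$ at $0$, $1$, $x_a$, and all points $x_a\pm2^j/K$ in $[0,1]$ with integer $j\ge0$. It is convex, and $\hat F_a\ge F_a$.

If $z_a\ne x_a$, some breakpoint $\beta$ lies between $(x_a+z_a)/2$ and $z_a$. The point $(\beta,F_a(\beta))$ is on or below the chord of $F_a$ from $x_a$ to $z_a$. Convexity of $\hat F_a$ between $x_a$ and $\beta$ then gives

$$\hat F_a\big((x_a+z_a)/2\big)\le\big(F_a(x_a)+F_a(z_a)\big)/2.$$

This also holds if $z_a=x_a$. Hence the minimum of $\hat F=\sum_a\hat F_a$ over feasible flows is at most $(F(x)+F(z))/2$.

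Minimize $\hat F$ by representing each linear piece as a parallel arc, with its length as capacity and its slope as cost. Give the free arcs capacity $n$. Replace each slope by a multiple of $\nu=\eta/(24m)$ within $\nu$ of it. Evaluations to error $\nu/(4K)$ suffice for this. After scaling, the instance is integral, so the solver returns a grid flow $x'$.

Rounding the slopes changes the cost of any flow by at most $2m\nu$. With the exact slopes, any division of $x'_a$ among the parallel arcs costs at least $\hat F_a(x'_a)-\hat F_a(0)$. Therefore

$$F(x')-F(z)\le\tfrac12\big(F(x)-F(z)\big)+4m\nu.$$

The initial gap is at most $4mL$. After $O(\log\Delta)$ steps it is at most $\eta/3+8m\nu=2\eta/3$. □

We now prove the theorem. Extend each $f_a$ to $\mathbb R$, with slope $-L$ to the left of $0$ and slope $L$ to the right of $1$. Let $\lambda$ be a power of two in $[\epsilon/(12nL),\epsilon/(6nL)]$, and set

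$$\mu=\frac\epsilon n,\qquad F=f+\frac\mu2\|\cdot\|_2^2,\qquad\eta=\frac{\mu\rho\lambda^2}{6m},\qquad R=\Big\lceil\log_2\frac{4Ln}\eta\Big\rceil.$$

Then $1/\eta=\Gamma^{O(1)}$ and $R=O(\log\Gamma)$.

Let $x^*$ minimize $F$ over $\mathcal A$. Since $\|x\|_2^2\le n$ on $\mathcal A$, we have $f(x^*)\le\min_{\mathcal A}f+\epsilon/2$. Every $g\in\partial F(x^*)$ has $\|g\|_\infty\le2L$, so $\langle g,T_0-x^*\rangle\le4Ln$.

Run $2R$ rounds. In each, apply Lemma 11 to $H_{T_t}$, starting from the flow that represents $T_t$, and then apply Lemma 1(c). By Lemma 1(a), $F(x_t)\le F(x^*)+\eta$. For $t\ge R$, Theorem 2 gives

$$\mathbb E\|x_t-x^*\|_1^2\le m\cdot\frac{6\eta}\mu=\rho\lambda^2.\tag{4}$$

(a) Return $\hat x=(1-\lambda)x_R+\lambda T_R$. By (4) and Markov's inequality, $\|x_R-x^*\|_1\le\lambda$ with probability at least $1-\rho$. On this event, Proposition 3 gives $\hat x\in\mathcal A$. Also $\|\hat x-x^*\|_1\le3n\lambda$, so $f(\hat x)\le f(x^*)+\epsilon/2$.

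(b) Return $\hat T=T_{2R}$. Unrolling the sampling rule gives

$$\mathbb E\hat T=2^{-R}\,\mathbb ET_R+\sum_{t=R}^{2R-1}2^{t-2R}\,\mathbb Ex_t.$$

The coefficients sum to one. By (4), $\|\mathbb E\hat T-x^*\|_1\le2n2^{-R}+\lambda\le2\lambda$. Hence $f(\mathbb E\hat T)\le f(x^*)+\epsilon/2$.

There are $O(\log\Gamma)$ rounds with $O(\log\Gamma)$ flow calls each. The flow algorithm of Section 2.4 gives the stated time. □

### Proof of Corollary 5

(a) Apply Theorem 4 to $f(x)=\|x-w\|_2^2$, with $L=2(1+\|w\|_\infty)$ and error $\epsilon^2$. Every $\hat x\in\mathcal A$ satisfies $\|\hat x-\mathrm{Proj}_{\mathcal A}(w)\|_2^2\le f(\hat x)-\min_{\mathcal A}f$.

(b) On $\mathcal A$, the objective is $\sum_a(x_a\ln x_a-w_ax_a)$ plus a constant. For $\tau\in(0,1/2]$, the convex function $(x+\tau)\ln(x+\tau)$ is $(2+\ln(1/\tau))$-Lipschitz on $[0,1]$. It differs from $x\ln x$ by at most $\tau(2+\ln(1/\tau))$. Take $\tau$ to be a small constant times $(\epsilon/m)^2$, so that the substitution changes the objective by at most $\epsilon/4$. Apply Theorem 4 with error $\epsilon/2$. □

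### Proof of Corollary 6

We use Peaceman-Rachford splitting [Lions and Mercier, 1979]. Let $\Pi$ be the projection onto $\mathcal A\times\mathcal A$ and $z^*$ the saddle point. Put $w^*=z^*-G(z^*)$, so that $\Pi(w^*)=z^*$. Then $w^*$ is a fixed point of

$$w\mapsto(I-G)\circ(I+G)^{-1}\big(2\Pi(w)-w\big).$$

The map $2\Pi-I$ is nonexpansive. On each coordinate pair, the linear part of $G$ acts as multiplication by the complex number $\mu+\mathrm i$. So the affine map $(I-G)\circ(I+G)^{-1}$ takes $O(m)$ operations and has Lipschitz constant

$$\sqrt{\frac{(1-\mu)^2+1}{(1+\mu)^2+1}}\le\sqrt{1-\frac{4\mu}5}\le1-\frac{2\mu}5.$$

Start from $w_0=0$ and perform each step with total Euclidean error at most $\mu\epsilon/10$, using Corollary 5. Then

$$\|w_k-w^*\|_2\le(1-2\mu/5)^k\|w^*\|_2+\epsilon/4.$$

Since $\|w^*\|_2=O(\sqrt m(1+\|\psi\|_\infty))$, the iterates obey a bound of the same order. The error is at most $\epsilon/2$ after $O\big(\mu^{-1}\log(m(1+\|\psi\|_\infty)/\epsilon)\big)$ steps. Return a projection of $w_k$ with error $\epsilon/2$. Divide the failure probability $\rho$ equally among the calls. □

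### Proof of Theorem 7

The adversary will force several predictor marginals to be equal. Equal-flow constraints are a classical way to encode linear programs [Itai, 1978].

**Construction.** The nodes are $r,s,u_1,\dots,u_N,v_1,\dots,v_M$, with $v_0:=v_M$. Put $\kappa=1/(d+2)\le1/5$ and $c=(1+\sigma)/M$. The table lists the arcs, their scores, and a reference strategy $q^0$. The *deficit* of an arc is the largest $q^0$-value among arcs with the same head, minus its own $q^0$-value, all divided by $\kappa$.

| Arc | $\psi$ | $q^0$ | Deficit |
|---|---|---|---|
| $(r,s)$ | $1$ | $1$ | $0$ |
| $(v_1,u_i)$ | $1-\sigma b_i$ | $(1+\kappa)/2$ | $0$ |
| $(s,u_i)$ | $\sigma b_i$ | $(1-\kappa)/2$ | $1$ |
| $(v_{j-1},v_j)$ | $1-c$ | $2\kappa$ | $0$ |
| $(u_i,v_j)$ with $A_{ij}=1$ | $0$ | $\kappa$ | $1$ |
| $(s,v_j)$, and any added arc | $-1$ | $0$ | at least $2$ |

Call the arcs in the last row *null*. A null arc into some $u_i$ has deficit $(d+3)/2\ge3$.

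Let $\Lambda(p)$ be the $p$-weighted total deficit, and let $W=1+N(1+\kappa)/2+2\kappa M$. For $p\in\mathcal A$ we have $\langle p,q^0\rangle=W-\kappa\Lambda(p)$. Also

$$\langle\psi,q^0\rangle=W-\kappa\sigma d-2\kappa(1+\sigma)=W-2\kappa-\sigma.$$

Consequently

$$\langle\psi-p,q^0\rangle=-\sigma+\kappa(\Lambda(p)-2).\tag{5}$$

**A solution gives a predictor.** Suppose $A\xi=b$ and $\xi\ge0$. Summing the rows gives $\sum_j\xi_j=1$. Starting from the arcs of deficit zero, define two kinds of arborescences:

- $T_j$ replaces $(v_{j-1},v_j)$ by $(s,v_j)$.
- For $A_{ij}=1$, $T_{ij}$ replaces $(v_{j-1},v_j)$ by $(u_i,v_j)$, and $(v_1,u_i)$ by $(s,u_i)$.

Give $T_{ij}$ probability $\sigma\xi_j$, and $T_j$ probability $c-(d+1)\sigma\xi_j\ge0$. These sum to one. The marginals are

$$p_{su_i}=\sigma b_i,\qquad p_{v_1u_i}=1-\sigma b_i,\qquad p_{u_iv_j}=\sigma\xi_j,\qquad p_{v_{j-1}v_j}=1-c+\sigma\xi_j.$$

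The maximum of $\psi-p$ over incoming arcs is $0$ at $s$ and at each $u_i$, and is $-\sigma\xi_j$ at $v_j$. Every $q\in\mathcal A$ puts unit mass into each of these nodes. Hence $V(\psi)\le-\sigma$.

**A lower bound on the deficit.** Let $z_i(p)$ be the mass of null arcs into $u_i$, and let $e_i(p)=p_{su_i}-\sum_{j:A_{ij}=1}p_{u_iv_j}$. We claim that, for $p\in\mathcal A$,

$$\Lambda(p)-2\ge\sum_i\big(|e_i(p)|+z_i(p)\big).\tag{6}$$

By convexity it suffices to consider an arborescence $p$. Its arcs of deficit one contribute at least $\sum_i|e_i|$. If it has a null arc, its null arcs contribute at least $2+\sum_iz_i$, and (6) follows. Otherwise its path to $v_1$ begins with $r,s,u_i,v_j$ for some $i,j$. For this $i$, the number of its deficit-one arcs incident to $u_i$ is $|e_i|+2$. Again (6) follows.

**The adversary can perturb $q^0$.** Fix $p\in\mathcal A$. For a node $w$ among the $u_i$ and $v_j$, let $\omega(w)$ be the maximum minus the minimum of $\psi-p$ over its non-null incoming arcs. At each such node, move mass $\kappa/4\le1/20$ from a minimizing arc to a maximizing arc. Call the result $q$. It is nonnegative and satisfies the degree equations.

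We check the cut inequality for a nonempty $S\not\ni r$. If $s\in S$, the arc $(r,s)$ suffices. Otherwise let $k$ be the number of nodes $u_i$ in $S$. Each of them receives at least $7/20$ from $s$, which settles $k\ge3$. For $k\le2$ there are three cases.

- If $S$ contains no $v_j$, then some $u_i$ receives all its mass from outside.
- Suppose $v_j\in S$ and $v_{j-1}\notin S$ for some $j$. If $k=0$, then $v_j$ receives all its mass from outside. Otherwise the cut is at least $1-k/5-1/20+7k/20\ge1$.
- If $S$ contains every $v_j$, each receives at least $1-(k+2)/5-1/20=(11-4k)/20$ from outside. As $M\ge2$, the cut is at least $(22-k)/20\ge1$.

Thus $q\in\mathcal A$, and (5) gives

$$\max_{q'\in\mathcal A}\langle\psi-p,q'\rangle+\sigma\ \ge\ \kappa(\Lambda(p)-2)+\frac\kappa4\sum_w\omega(w).\tag{7}$$

By (6) the right side is nonnegative, so $V(\psi)\ge-\sigma$.

**A predictor gives a solution.** Suppose the left side of (7) is at most $\eta$. Set $\xi_j=\sigma^{-1}\min_{i:A_{ij}=1}p_{u_iv_j}$. The scores of these arcs are zero, so $0\le p_{u_iv_j}-\sigma\xi_j\le\omega(v_j)$ whenever $A_{ij}=1$.

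The degree equation at $u_i$ gives $\omega(u_i)=|2(\sigma b_i-p_{su_i})-z_i|$. Hence $|\sigma b_i-p_{su_i}|\le\omega(u_i)+z_i$. The triangle inequality, (6) and (7) now give

$$\sigma\|A\xi-b\|_1\le d\sum_w\omega(w)+\sum_i(|e_i|+z_i)\le\frac{4d\eta}\kappa.$$

Since $d(d+2)\le(d+1)^2$, this proves (b). Taking $\eta=0$ completes (a).

The argument allowed arbitrary added null arcs. The trees $T_j$ and $T_{ij}$ and the strategy $q$ all have root mass one, so it also applies to $\mathcal A_{\rm dep}$. □

### Proof of Theorem 8

By the minimax theorem, $V_{\rm box}(\psi)=\max_{q\in[0,1]^m}\min_{p\in\mathcal A}\langle\psi-p,q\rangle$. This is convex in $\psi$ and at least $V(\psi)$.

For an $\epsilon$-prediction $p$ and any tree $y$, we have $V_{\rm box}(\psi)+\epsilon\ge\langle\psi-p,y\rangle$. Equivalently,

$$\ell(p,y)\le\ell_{\rm box}(\psi,y)+\epsilon.\tag{8}$$

(a) Let $y^*$ be a tree minimizing $\ell(\cdot,q)$. By (8) with $\epsilon=0$, every expected surrogate loss is at least $\ell(y^*,q)$. Equality holds at $\psi'=y^*$, because $V_{\rm box}(y^*)=0$. Take expectations in (8) and subtract this common minimum.

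(b) Take expectations in (8) under $\mathbb Q\in\mathcal B_\alpha$. The input marginals agree, so the two expectations of $\ell_{\rm box}$ differ by the inner product of $\theta$ with the difference of the feature means. This is at most $\alpha\|\theta\|_*$.

(c) Sampling is Theorem 4(b) with $f_a(x)=(\psi_a-x)_+$. For the other claims, let $\tau=\epsilon/m$ and define

$$h(s)=\max_{q\in[0,1]}\big(qs-\tau q^2/2\big),\qquad H(p)=\sum_ah(\psi_a-p_a).$$

The function $h$ is convex, $1$-Lipschitz and $(1/\tau)$-smooth, and $s_+\le h(s)+\tau/2$.

Let $p^\circ$ minimize $H$ over $\mathcal A$, and put $q^\circ=h'(\psi-p^\circ)$ coordinatewise. Optimality says that $p^\circ$ maximizes $\langle\cdot,q^\circ\rangle$ over $\mathcal A$. Hence

$$\min_{p\in\mathcal A}\langle\psi-p,q^\circ\rangle=\langle\psi-p^\circ,q^\circ\rangle\ge H(p^\circ).$$

Use Theorem 4 to find $\hat p\in\mathcal A$ with $H(\hat p)\le H(p^\circ)+\eta$, and put $\hat q=h'(\psi-\hat p)$. Smoothness, convexity and the optimality of $p^\circ$ give $\frac\tau2\|\hat q-q^\circ\|_2^2\le\eta$. Therefore

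$$\sum_a(\psi_a-\hat p_a)_+-\min_{p\in\mathcal A}\langle\psi-p,\hat q\rangle\le\frac{m\tau}2+\eta+\big(\|\psi\|_2+\sqrt n\big)\sqrt{2\eta/\tau}.$$

The right side is at most $\epsilon$ for some $\eta$ inverse polynomial in $m(1+\|\psi\|_\infty)/\epsilon$. The two terms on the left bracket $V_{\rm box}(\psi)$, which gives the value of the loss. Finally, for every $\psi'$,

$$V_{\rm box}(\psi')\ge\min_{p\in\mathcal A}\langle\psi'-p,\hat q\rangle\ge V_{\rm box}(\psi)-\epsilon+\langle\psi'-\psi,\hat q\rangle.$$

So $\hat q-y$ is an $\epsilon$-subgradient of $\ell_{\rm box}(\cdot,y)$ at $\psi$. □

### Proof of Proposition 9

*Dependency trees.* Obtain $T_0$ as a minimum-weight arborescence with weight one on root arcs and zero elsewhere. Suppose $T$ has a single root arc $a_0$. The tree path of an arc not leaving $r$ avoids $a_0$. Modify $H_T$ so that arcs leaving $r$ can reach only the sink of $a_0$. Every vector in the modified relaxation lies in $\mathcal K(T)$ and has root mass one.

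For a dependency tree, the matching in Lemma 1(a) must pair its root arc with $a_0$. So the modified relaxation contains $\mathcal A_{\rm dep}$. In Lemma 1(c), $T+Z$ has two root arcs, so each of its two arborescences has exactly one. Thus Lemma 1 and Proposition 3 hold for $\mathcal A_{\rm dep}$, and the proofs of the listed results apply unchanged.

*Undirected trees.* Choose a root, replace each edge by two opposite arcs, and delete arcs into the root. Let $(\pi x)_e$ be the total value on the arcs of edge $e$. Then $\pi$ maps $\mathcal A$ onto the spanning tree polytope.

Opposite arcs have the same tree path. In $H_T$, route them through one common additional arc of capacity one and cost $f_e$. The resulting relaxation lies between $\mathcal A$ and $\mathcal K(T)$. The objective $F(x)=f(\pi x)+\frac\mu2\|x\|_2^2$ is separable over at most $2m$ network arcs, so Lemma 11 applies. After extending each $f_e$ to $\mathbb R$, the function $f\circ\pi$ is $L$-Lipschitz in $\ell_1$. The proof of Theorem 4 therefore goes through, and we return $\pi\hat x$ and $\pi\hat T$. Corollary 5 follows as before. □

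### Proof of Corollary 10

We use three known facts.

- The integer points of $k\mathcal A$ are exactly the sums of $k$ arborescences [Edmonds, 1973].
- The intersection of $k\mathcal A$ with any box with integer bounds is an integral polytope, since $k\mathcal A$ is the set of common bases of two integral polymatroids [Schrijver, 2003].
- For any nonempty subset of $\{0,\dots,k\}^m$, a linear form with independent uniform coefficients in $\{0,\dots,D\}$ has a unique minimizer with probability at least $1-km/D$ [Klivans and Spielman, 2001].

Draw such coefficients $\zeta$ with $D=\lceil2km/\rho\rceil$, and put $c'=(Dkn+1)c+\zeta$. With probability at least $1-\rho/2$, there is a unique $c'$-cheapest integer point $z^*\in k\mathcal A$ with $z^*\le u$. It is also $c$-cheapest. Define

$$h(z)=\langle c',z\rangle+\big(2kn\|c'\|_\infty+1\big)\sum_a(z_a-u_a)_+.$$

Every other integer point $z$ of $k\mathcal A$ has $h(z)\ge h(z^*)+1$.

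Each $z\in k\mathcal A$ is a convex combination of integer points of $k\mathcal A$ in the box $[\lfloor z\rfloor,\lceil z\rceil]$, and $h$ is affine on that box. Thus $z^*$ minimizes $h$ over $k\mathcal A$. If $h(z)\le h(z^*)+1/3$, then $z^*$ has weight at least $2/3$ in the combination, so $\|z-z^*\|_\infty\le1/3$.

Apply Theorem 4 to $f(x)=h(kx)$ with error $1/3$ and failure probability $\rho/2$. Its Lipschitz constant is $(mkC/\rho)^{O(1)}$. Rounding $k\hat x$ to the nearest integer vector gives $z^*$. □
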